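\documentclass[reqno,a4paper,12pt]{amsart}

\numberwithin{equation}{section}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\R{{\mathbb R}}

\begin{document}

\title[Cheeger's problem for mixtures of two Gaussians]{A short solution of Cheeger's problem for \\ mixtures of two Gaussians with unit covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $\gamma$ be the standard Gaussian density on $\R^n$ and let
$$\mu(x)=p\gamma(x-a)+(1-p)\gamma(x-b),\qquad 0<p<1,\quad a\neq b.$$
We give a short proof of Liehr's theorem, which identifies the Cheeger constant and all Cheeger sets of $\mu$. The only result we quote is the Gaussian isoperimetric inequality, and its equality cases are not needed. The argument also solves the isoperimetric problem for $\mu$: at every volume in $(0,1)$, the minimizers are, up to null sets, half-spaces perpendicular to $a-b$.
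\end{abstract}

\maketitle

\section{Introduction and results}

Given a Borel probability measure $\mu$ on $\R^n$, we measure the boundary of a Borel set $E$ by the lower Minkowski content
$$
\mu_+(E)=\liminf_{\varepsilon\downarrow 0}\frac{\mu(E^\varepsilon\setminus E)}{\varepsilon},
\qquad E^\varepsilon=\{x\in\R^n:\operatorname{dist}(x,E)<\varepsilon\}.
$$
If $0<\mu(E)<1$, the Cheeger ratio of $E$ is
$$
\frac{\mu_+(E)}{\min\{\mu(E),1-\mu(E)\}}.
$$
Cheeger's problem asks for the infimum $h_\mu$ of these ratios, called the Cheeger constant, and for the sets attaining it, called Cheeger sets. The isoperimetric problem is finer. It asks, for each volume $v\in(0,1)$, for the value and the minimizers of
$$
I_\mu(v)=\inf\{\mu_+(E):\mu(E)=v\}.
$$

The model case is the standard Gaussian $\gamma(x)=(2\pi)^{-n/2}e^{-|x|^2/2}$. We use one symbol for a density and its measure, and write $\varphi$ and $\Phi$ for the standard normal density and distribution function on $\R$. The Gaussian isoperimetric inequality of Borell \cite{borell} and Sudakov and Tsirel'son \cite{sudakov} states that every Borel set $E\subset\R^n$ satisfies
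\begin{equation}\label{eq:gii}
\gamma_+(E)\geq I(\gamma(E)),\qquad I=\varphi\circ\Phi^{-1},\quad I(0)=I(1)=0.
\end{equation}

This paper concerns the mixtures
\begin{equation}\label{eq:measure}
\mu(x)=p\gamma(x-a)+(1-p)\gamma(x-b),\qquad p\in(0,1),\quad a,b\in\R^n,\quad a\neq b,
\end{equation}
which need not be log-concave. Poincar\'e inequalities for them appear in \cite{chafai,schlichting}. Ca\~nete, Miranda and Vittone \cite[Question 6]{canete} conjectured that, for sums of Gaussians centered on a line, half-spaces perpendicular to that line are isoperimetric. Berry, Dannenberg, Liang and Zeng studied two Gaussians of equal weight and variance. They proved the conjecture for $n=1$ and left it open for $n=2$, see \cite[Theorem 3.16 and Conjecture 4.1]{berry}. On the line, Cheeger constants can always be computed from half-lines, by a theorem of Bobkov and Houdr\'e \cite{bobkovHoudre}. Liehr \cite{liehr} recently solved Cheeger's problem for \eqref{eq:measure} in all dimensions and for all weights. Our purpose is to give a simpler proof of that result.

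\subsection{Main results}
For $\mu$ as in \eqref{eq:measure}, put
$$
d=|a-b|,\qquad \nu=\frac{b-a}{d},\qquad m=\min\{p,1-p\},
$$
and
$$
Q(r)=m\Phi(r)+(1-m)\Phi(r-d).
$$
The function $Q$ increases strictly from $0$ to $1$ and $Q(0)<\frac12$, so the equation $Q(r^*)=\frac12$ defines a number $r^*>0$. Half-spaces are denoted by
$$
H^-_{c,\nu}=\{x\in\R^n:x\cdot\nu<c\},\qquad H^+_{c,\nu}=\{x\in\R^n:x\cdot\nu>c\}.
$$
The main theorem is the following result of Liehr \cite[Theorem 1.1]{liehr}.

\begin{theorem}\label{thm:main1}
Let $n\geq1$ and let $\mu$ be as in \eqref{eq:measure}. Then
$$
h_\mu=\min_{r\in[0,r^*]}(\log Q)'(r).
$$
Write $\mathcal O$ for the set of points of $[0,r^*]$ at which the minimum is attained. Up to null sets, the Cheeger sets of $\mu$ are exactly
\begin{enumerate}
\item the half-spaces $H^\pm_{a\cdot\nu+t,\nu}$ with $t\in\mathcal O$, if $p\leq\frac12$;
\item the half-spaces $H^\pm_{-b\cdot\nu+t,-\nu}$ with $t\in\mathcal O$, if $p>\frac12$.
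\end{enumerate}
\end{theorem}

Here ``up to null sets'' means that each listed half-space is a Cheeger set and that each Cheeger set differs from one of them by a null set. This is the only possible reading, since adding a countable dense set to a half-space makes its Minkowski content infinite.

The two further theorems of \cite{liehr} follow with little extra work. The first concerns equal weights.

\begin{theorem}\label{thm:main2}
Let $\mu$ be as in \eqref{eq:measure} with $p=\frac12$. Then $\mathcal O=\{\frac d2\}$ and
$$
h_\mu=\sqrt{\frac2\pi}\,e^{-d^2/8}.
$$
\end{theorem}

The second counts the points of $\mathcal O$, that is, the Cheeger sets up to complements and null sets. We obtain it in a slightly sharper form than \cite[Theorem 1.3]{liehr}.

\begin{theorem}\label{thm:main3}
Let $\mu$ be as in \eqref{eq:measure}.
\begin{enumerate}
\item The set $\mathcal O$ contains at most one point other than $r^*$. In particular, it has at most two points.
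\item The set $\mathcal O$ is a single point if $p\neq\frac12$ and
$$
d^2\geq 4t_p^2+8\log\frac1{2m(1-m)},\qquad\text{where}\quad t_p=-\Phi^{-1}\Bigl(\frac{\frac12-m}{1-m}\Bigr).
$$
\end{enumerate}
\end{theorem}

The main simplification comes from comparing every Borel set directly with a half-space of the same volume.

\begin{theorem}\label{thm:isop}
Let $n\geq 1$, let $\mu$ be as in \eqref{eq:measure}, and let $E$ be a Borel set with $0<\mu(E)<1$. Then there is a half-space $H$ of the form $H^-_{c,\nu}$ or $H^+_{c,\nu}$ such that
$$
\mu(E)=\mu(H),\qquad \mu_+(E)\geq\mu_+(H),
$$
and the inequality is strict unless $\mu(E\Delta H)=0$.
\end{theorem}

In \cite[Theorem 2.5]{liehr} such a comparison is proved for two restricted classes of sets. Theorem \ref{thm:isop} confirms the conjecture of \cite{canete} for the mixtures \eqref{eq:measure} and, after scaling, \cite[Conjecture 4.1]{berry}. We make no claim about three or more components, or about components with different covariances.

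\subsection{Outline and proof approach}
Theorem \ref{thm:main1} rests on two observations. First, by \eqref{eq:gii}, $\mu_+(E)$ is bounded below by a strictly concave function of the two Gaussian volumes of $E$. When $\mu(E)$ is fixed, this pair of volumes lies on a segment. Its endpoints correspond to the two half-spaces perpendicular to $\nu$, for which the bound is exact. Since a strictly concave function on a segment is minimized only at endpoints, Theorem \ref{thm:isop} follows (Section \ref{sec:isop}). Second, $Q''/Q'$ is concave on $[\frac d2,\infty)$, which rules out cuts beyond the median $r^*$ (Section \ref{sec:half}). Theorems \ref{thm:main1} and \ref{thm:main2} are deduced in Section \ref{sec:main}, and Theorem \ref{thm:main3} in Section \ref{sec:unique}.

The proof in \cite{liehr} divides the Borel sets into four classes, invokes the shift inequality of Li and Kuelbs \cite{liKuelbs} with its equality cases, and treats six cases. The first observation replaces these steps. The second replaces the local log-concavity estimate of \cite[Section 3]{liehr} and the differential inequality behind it.

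Several ingredients are borrowed. From \cite{liehr} we take the application of \eqref{eq:gii} to each component, the comparison with the Gaussian Cheeger constant $2\varphi(0)$, and the bound $r^*\geq\frac d2$. The endpoints of the segment are found by the classical argument of Neyman and Pearson \cite{neymanPearson}, which we write out and which also underlies the shift inequality. For equal weights, the hyperbolic tangent formula for $Q''/Q'$ and the sign of its second derivative appear in \cite[Propositions 3.3 and 3.4]{berry}. A special case of the concavity step is implicit in \cite[Proposition 4.5]{berry}, where lines perpendicular to $\nu$ are shown to be better than lines parallel to $\nu$.

\section{Isoperimetric inequalities}\label{sec:isop}

\subsection{Preliminaries}
Exchanging $(p,a)$ with $(1-p,b)$ preserves $\mu$ and $Q$, reverses $\nu$, and turns case (2) of Theorem \ref{thm:main1} into case (1). We may therefore assume $p\leq\frac12$. We choose orthonormal coordinates with origin $a$ and first basis vector $e_1=\nu$. For the rest of the paper, then,
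$$
\mu=p\gamma+q\gamma_d,\qquad \gamma_d=\gamma(\cdot-de_1),\qquad 0<p\leq q=1-p.
$$
The half-spaces in Theorem \ref{thm:main1} become $H_t^-=\{x_1<t\}$ and $H_t^+=\{x_1>t\}$, with volumes $Q(t)$ and $1-Q(t)$. We set
\begin{equation}\label{eq:w}
w(r)=Q'(r)=p\varphi(r)+q\varphi(r-d)=\varphi(r)\bigl(p+qe^{d(r-d/2)}\bigr).
\end{equation}
The function $I$ in \eqref{eq:gii} is continuous and strictly concave on $[0,1]$, because $I'=-\Phi^{-1}$ on $(0,1)$. For a Borel set $E$, define
$$
J(E)=pI(\gamma(E))+qI(\gamma_d(E)).
$$

\begin{lemma}\label{lma:J}
Every Borel set $E$ satisfies $\mu_+(E)\geq J(E)$. Moreover, $\mu_+(H_r^\pm)=J(H_r^\pm)=w(r)$ for every $r\in\R$.
\end{lemma}

\begin{proof}
The lower limit is superadditive, so $\mu_+(E)\geq p\gamma_+(E)+q(\gamma_d)_+(E)$. Applying \eqref{eq:gii} to $E$ and to $E-de_1$ gives the first claim. Next, $(H_r^\pm)^\varepsilon=H^\pm_{r\mp\varepsilon}$ gives $\mu_+(H_r^\pm)=Q'(r)$. Finally, $\gamma(H_r^\pm)=\Phi(\mp r)$ and $\gamma_d(H_r^\pm)=\Phi(\mp(r-d))$. As $\varphi$ is even, $J(H_r^\pm)=w(r)$.
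\end{proof}

\subsection{The isoperimetric inequality for $\mu$}

\begin{proof}[Proof of Theorem \ref{thm:isop}]
Choose $A=H_r^-$ and $B=H_s^+$ with $\mu(A)=\mu(B)=\mu(E)$. If $E$ differs from one of them by a null set, call that one $H$. Then $\mu_+(E)\geq J(E)=J(H)=\mu_+(H)$, as required.

Assume now that $E\Delta A$ and $E\Delta B$ both have positive measure. The density of $\gamma$ with respect to $\mu$ is $\rho(x_1)$, where
$$
\rho(t)=\bigl(p+qe^{d(t-d/2)}\bigr)^{-1}
$$
is strictly decreasing. Since $A$, $B$ and $E$ have the same $\mu$-measure,
\begin{align*}
\gamma(A)-\gamma(E)&=\int(\mathbf 1_A-\mathbf 1_E)\bigl(\rho(x_1)-\rho(r)\bigr)\,d\mu
=\int_{E\Delta A}|\rho(x_1)-\rho(r)|\,d\mu>0,\\
\gamma(E)-\gamma(B)&=\int(\mathbf 1_E-\mathbf 1_B)\bigl(\rho(x_1)-\rho(s)\bigr)\,d\mu
=\int_{E\Delta B}|\rho(x_1)-\rho(s)|\,d\mu>0.
\end{align*}
Hence there is $\lambda\in(0,1)$ with
$$
\gamma(E)=\lambda\gamma(A)+(1-\lambda)\gamma(B).
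$$
This identity holds trivially with $\mu$ in place of $\gamma$, and therefore also with $\gamma_d=(\mu-p\gamma)/q$ in place of $\gamma$. As $I$ is strictly concave and $\gamma(A)\neq\gamma(B)$, Lemma \ref{lma:J} yields
$$
\mu_+(E)\geq J(E)>\lambda J(A)+(1-\lambda)J(B)\geq\min\{\mu_+(A),\mu_+(B)\}.
$$
Take $H\in\{A,B\}$ attaining the minimum.
\end{proof}

\section{Cheeger ratios of half-spaces}\label{sec:half}

By Lemma \ref{lma:J}, both $H_r^-$ and $H_r^+$ have Cheeger ratio
$$
R(r)=\frac{w(r)}{\min\{Q(r),1-Q(r)\}}.
$$
We record two formulas. From $Q(\frac d2)-\frac12=(p-q)(\Phi(\frac d2)-\frac12)\leq0$ we get
\begin{equation}\label{eq:median}
r^*\geq\tfrac d2.
\end{equation}
Taking the logarithmic derivative of \eqref{eq:w} gives
\begin{equation}\label{eq:g}
g(r):=\frac{w'(r)}{w(r)}=\frac d2-r+\frac d2\tanh\Bigl(\frac d2\Bigl(r-\frac d2\Bigr)+\frac12\log\frac qp\Bigr).
\end{equation}

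\begin{proposition}\label{prop:outside}
If $r\notin[0,r^*]$, then $R(r)>R(r^*)$.
\end{proposition}

\begin{proof}
Put $k=R(r^*)=2w(r^*)$. Since $d>0$, we have $0<k<2\varphi(0)$.

\textit{The range $r<0$.} Concavity gives $I(v)\geq2\varphi(0)v$ on $[0,\frac12]$, that is, $\varphi\geq2\varphi(0)\Phi$ on $(-\infty,0]$. Using this at $r$ and at $r-d$, we find
$$
R(r)=\frac{w(r)}{Q(r)}\geq2\varphi(0)>k.
$$

\textit{The range $r>r^*$.} We must show that $D=w-k(1-Q)$ is positive on $(r^*,\infty)$. Note that
$$
D(r^*)=0,\qquad \lim_{r\to\infty}D(r)=0,\qquad D'=(g+k)w.
$$
On $[\frac d2,\infty)$ the argument of $\tanh$ in \eqref{eq:g} is nonnegative, because $q\geq p$. So $g+k$ is concave on this interval, positive at $\frac d2$, and tends to $-\infty$. It is therefore positive on some interval $[\frac d2,z)$ and negative on $(z,\infty)$. On $[z,\infty)$ the function $D$ decreases strictly to $0$, so it is positive there. On $[\frac d2,z]$ it increases strictly, so \eqref{eq:median} gives $D(r)>D(r^*)=0$ whenever $r^*<r\leq z$.
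\end{proof}

\section{Proof of Theorem \ref{thm:main1} and Theorem \ref{thm:main2}}\label{sec:main}

\begin{proof}[Proof of Theorem \ref{thm:main1}]
On $[0,r^*]$ we have $R=(\log Q)'$. Let $\sigma$ be the minimum of $R$ on this interval. By Proposition \ref{prop:outside}, $R\geq\sigma$ on all of $\R$, with equality exactly on $\mathcal O$.

Let $E$ be a Borel set with $0<\mu(E)<1$, and let $H\in\{H_t^-,H_t^+\}$ be the half-space given by Theorem \ref{thm:isop}. Then
$$
\frac{\mu_+(E)}{\min\{\mu(E),1-\mu(E)\}}\geq R(t)\geq\sigma,
$$
and equality throughout forces $\mu(E\Delta H)=0$ and $t\in\mathcal O$. Conversely, $H_t^-$ and $H_t^+$ have Cheeger ratio $\sigma$ for each $t\in\mathcal O$. Hence $h_\mu=\sigma$, and the Cheeger sets are as stated.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main2}]
If $p=\frac12$, then $Q(d-r)=1-Q(r)$, so $r^*=\frac d2$ and $R(d-r)=R(r)$. Proposition \ref{prop:outside} gives $R(r)>R(\frac d2)$ for $r>\frac d2$, and the symmetry extends this to $r<\frac d2$. Thus $\mathcal O=\{\frac d2\}$ and $h_\mu=2\varphi(\frac d2)=\sqrt{2/\pi}\,e^{-d^2/8}$.
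\end{proof}

\section{Proof of Theorem \ref{thm:main3}}\label{sec:unique}

As in \cite[Section 5]{liehr}, we count zeros using the shape of $g=Q''/Q'$. The bounds on $R(\frac d2)$ and $R(r^*)$ in the second part are also taken from there.

\begin{proof}[Proof of Theorem \ref{thm:main3}(1)]
The function $G=w-h_\mu Q$ is nonnegative on $(-\infty,r^*]$, vanishes on $\mathcal O$, and tends to $0$ at $-\infty$. Suppose that $\mathcal O$ contains points $t_1<t_2<r^*$. Both are local minima of $G$, hence zeros of $G'=(g-h_\mu)w$. Rolle's theorem supplies one more zero in $(-\infty,t_1)$ and one in $(t_1,t_2)$. Thus $g-h_\mu$ has at least four zeros, and $g''$ has at least two. But by \eqref{eq:g}, $g''$ vanishes only at the point where the argument of $\tanh$ is zero. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main3}(2)]
By part (1), it suffices to show that $r^*\notin\mathcal O$. We have $Q(d)>\frac12$ and
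$$
q\Phi(r^*-d)=\tfrac12-p\Phi(r^*)>\tfrac12-p=q\Phi(-t_p).
$$
Hence $-t_p<r^*-d<0$, and so $R(r^*)=2w(r^*)>2q\varphi(t_p)$. Moreover, $w(\frac d2)=\varphi(\frac d2)$ and
$$
\tfrac12\geq Q(\tfrac d2)=p\Phi(\tfrac d2)+q\Phi(-\tfrac d2)\geq p.
$$
The hypothesis on $d$ is equivalent to $\varphi(\frac d2)\leq2pq\varphi(t_p)$. Consequently
$$
R(\tfrac d2)\leq\frac{\varphi(d/2)}{p}\leq2q\varphi(t_p)<R(r^*),
$$
and $r^*\notin\mathcal O$.
\end{proof}

\end{document}
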